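\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{hyp}[prop]{Assumption}
\newtheorem{rem}[prop]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\title{A cover time characterization of jump rate estimation for\\
piecewise-deterministic Markov processes\\ with discrete transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Aza\"{\i}s and Genadot estimate the jump rate of a piecewise-deterministic Markov process consistently on the finite grid of its post-jump locations, when the grid is fixed and all transitions have positive probability. We determine when, and how accurately, this can be done for an arbitrary grid and an arbitrary irreducible chain of post-jump locations. Mark each visit to a grid point with a probability equal to the information carried by one inter-jumping time at accuracy $\e$. Up to constant factors and an arbitrarily small relative change of these probabilities, the minimax probability of a uniform error larger than $\e$ after $n$ jumps is the probability that some point is still unmarked. No mixing condition is involved. We deduce a necessary and sufficient condition for uniform consistency and, for reversible chains, an asymptotically exact number of jumps in terms of the Gaussian free field.

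\section{Introduction}

We study the number of jumps needed to recover the jump rate of a piecewise-deterministic Markov process (PDMP) whose jumps all land in a finite set. These processes go back to Davis \cite{Davis}. A PDMP on a metric space $E$ alternates deterministic motion with instantaneous jumps, and is specified by three objects:
\begin{itemize}
\item a flow $\Phi(t|x)$, which reaches the boundary of $E$ from $x$ at time $t^\star(x)\in(0,\infty]$;
\item a jump rate $\lambda:E\to\mathbb{R}_+$, integrable along the flow over short times;
\item a Markov kernel $Q$, which draws the post-jump location given the pre-jump location.
\end{itemize}
Write $Z_0,Z_1,\dots$ for the starting point and the post-jump locations, and $S_1,S_2,\dots$ for the inter-jumping times, assumed finite. Given the past and $Z_i=x$, the time $S_{i+1}$ has density
$$f(s|x)=\lambda(\Phi(s|x))\exp\left[-\int_0^s\lambda(\Phi(u|x))\,\ud u\right]$$
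on $[0,t^\star(x))$, and its remaining mass sits at $t^\star(x)$. Then $Z_{i+1}$ is drawn from $Q(\cdot|\Phi(S_{i+1}|x))$. In particular $\lambda(x)=f(0|x)$.

Throughout, $Z_0$ and $Q$ are supported by a grid $\cE$ of $N$ points, $2\le N<\infty$. Thus $(Z_i)$ is a Markov chain on $\cE$, whose kernel we call $R$. We observe $Z_0,S_1,Z_1,\dots,S_n,Z_n$ and know $t^\star$ on $\cE$. The flow is unknown. The loss is
$$\|\widehat\lambda-\lambda\|=\max_{x\in\cE}|\widehat\lambda(x)-\lambda(x)|.$$

This is the framework of Aza\"{\i}s and Genadot \cite{AG}. Building on \cite{ADG}, they show that a series estimator satisfies $\|\widehat\lambda^n-\lambda\|\to0$ in probability \cite[Proposition 3.7]{AG}. They assume that the grid is fixed, that all entries of $R$ are positive, that $t^\star$ is finite on $\cE$, and that some auxiliary rates, which involve $Q$, have pointwise expansions in a given orthonormal family. No rate of convergence is given. Other work on jump rates uses the flow and keeps the process fixed as $n$ grows. Aza\"{\i}s and Muller-Gueudin \cite{AM} treat kernels with a density. In dimension one, Krell \cite{Krell} and Krell and Schmisser \cite{KS} obtain $\mathbb{L}^2$ rates, minimax up to a logarithmic factor in \cite{KS}. These approaches are compared in \cite{AD}. However, a grid that approximates a continuous kernel has many points, and a chain with local transitions explores it slowly. None of these results says how long one must then observe the process.

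Our main result, Proposition \ref{prop:main}, answers this question for every $n$, every grid and every irreducible $R$. It bounds the minimax error probability from both sides by the tail of a randomized cover time of $(Z_i)$, with constants that do not depend on $n$, $N$, $R$ or $t^\star$. Corollary \ref{cor:cons} gives a necessary and sufficient condition for uniform consistency. On a fixed grid it also gives almost sure convergence, with no tuning parameter and no regularity of $Q$. For reversible chains, Proposition \ref{prop:rev} gives the order of the number of jumps needed and, under a concentration condition, its exact constant.

Several ingredients are known. For independent data, the role of the Hellinger modulus is due to Donoho and Liu \cite{DL}, and the affine estimator that we use at each point is that of Juditsky and Nemirovski \cite{JN}. Exact sup-norm constants based on many two-point tests go back to Korostelev \cite{Kor}; see also \cite{KN}. The closest work for dependent data is by Chan, Ding and Li \cite{CDL}. They bound the cost of learning a transition matrix through the time needed to visit every state $k$ times, and evaluate this time up to constants for reversible chains by means of the Gaussian free field. Our treatment of reversible chains relies on \cite{DLP,EKMRS,Zhai}.

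The main new step is Proposition \ref{prop:key}. Since $Z_{i+1}$ depends on $S_{i+1}$, the estimation errors and the numbers of visits are dependent. Conditioning on the chain changes the law of the inter-jumping times, and without mixing the numbers of visits are not close to deterministic values. We show, by deleting excursions, that a union bound with the observed numbers of visits is nevertheless valid.

Section \ref{s:2} introduces the cover time and states this inequality. Section \ref{s:3} contains the estimators and the main results, and Section \ref{s:4} works out some examples. The proofs are gathered in Appendix \ref{s:app}.

\section{Information and cover time}\label{s:2}

Fix $T>0$ and put $t_x=t^\star(x)\wedge T$. The number of visits to $x$ is $V_n(x)=\sum_{i<n}\one_{\{Z_i=x\}}$. We write $\PP_o$ and $\EE_o$ when $Z_0=o$.

\begin{hyp}\label{hyp:R}
The kernel $R$ is irreducible. Its invariant probability is denoted by $\nu$.
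\end{hyp}

\begin{hyp}\label{hyp:F}
$\cF$ is a convex compact subset of $C([0,T])$. Its elements are positive, have integral less than $1$, and do not all take the same value at $0$. For each $x\in\cE$, the density $f(\cdot|x)$ agrees on $[0,t_x)$ with an element of $\cF$.
\end{hyp}

The class $\cF$ may be defined by H\"older or Sobolev conditions, possibly with shape constraints, or may be finite-dimensional. It places no restriction on $Q$. Note that $f(\cdot|x)$ is H\"older of a given order as soon as $\lambda(\Phi(\cdot|x))$ is.

For $f\in\cF$ and $0<t\le T$, let $p_{f,t}$ equal $f$ on $[0,t)$ and $1-\int_0^tf$ at $t$. It is the density of an inter-jumping time censored at $t$, with respect to $\mu_t=\mathrm{Leb}+\delta_t$. Let $2\bar\e$ be the length of the interval $\{f(0):f\in\cF\}$. For $|\e|\le\bar\e$, define
$$H_t(f,f')=1-\int\sqrt{p_{f,t}\,p_{f',t}}\,\ud\mu_t,\qquad
J(\e,t)=\min\{H_t(f_0,f_1):f_0,f_1\in\cF,\ f_1(0)-f_0(0)=2\e\}.$$
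We fix a minimizing pair $(f_0,f_1)$ and put $\psi_{\e,t}=\frac12\log(p_{f_1,t}/p_{f_0,t})$. We write $J_\e$ for the vector $(J(\e,t_x))_{x\in\cE}$.

\begin{lem}\label{lem:J}
The function $J(\cdot,t)$ is convex. There are $C_0$ and $c_\e>0$, independent of $t\in(0,T]$, such that
$$c_\e t\le J(\e,t)\le C_0\e^2t\qquad(0<\e<\bar\e).$$
Moreover, $\sup_t\|\psi_{\e,t}\|_\infty\to0$ as $\e\to0$.
\end{lem}

Let $q\in(0,1)^{\cE}$. Given the chain, mark each time $i$ independently with probability $q_{Z_i}$. The \emph{thinned cover time} $\cC(q)$ is the least $n$ such that every point of $\cE$ has had a marked visit at some time $i<n$. Given the chain, the expected number of points still unmarked at time $n$ is the observable quantity
$$\Sigma_n(q)=\sum_{x\in\cE}(1-q_x)^{V_n(x)}.$$
The conditional probability of $\{\cC(q)>n\}$ is $1-\prod_x[1-(1-q_x)^{V_n(x)}]$. It lies between $1-e^{-\Sigma_n(q)}$ and $\Sigma_n(q)\wedge1$, so that
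\begin{equation}\label{eq:CSigma}
(1-e^{-1})\,\EE_o[\Sigma_n(q)\wedge1]\le\PP_o(\cC(q)>n)\le\EE_o[\Sigma_n(q)\wedge1].
\end{equation}

A set $A\subset\mathbb{N}^{\cE}$ is \emph{increasing} if $v\in A$ and $v'\ge v$ imply $v'\in A$. The next result compares a large deviation at $x$ with the absence of a mark at $x$.

\begin{prop}\label{prop:key}
Suppose that Assumption \ref{hyp:R} holds. Let $A$ be nonempty and increasing, and let $\sigma=\inf\{n:V_n\in A\}$. Let $x\in\cE$, $J\in(0,1)$, and let $\xi$ be a measurable function such that
$$\sup\xi-\inf\xi\le a\qquad\text{and}\qquad\EE_x\,e^{\xi(S_1)}\le1-J.$$
Then, for any starting point,
$$\PP\left(\exists\,n\ge\sigma:\ \sum_{i<n}\one_{\{Z_i=x\}}\xi(S_{i+1})\ge0\right)\le\EE\left[(1-e^{-a}J)^{V_\sigma(x)}\right].$$
\end{prop}

The time $\sigma$ may depend on the visits to all points, and may be chosen independently of $x$. The bounds can therefore be summed over $x$ inside the expectation.

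\begin{rem}
This uses the Markov property and fails for general adaptive sampling. When $N$ is large, a sampler can give every point just enough observations to make its term in $\Sigma_n(q)$ smaller than $\delta/2$. It can then find a point where a deviation has occurred, and sample only the others until $\Sigma_n(q)\le\delta$. Monotone stopping rules also appear in the study of the bias of sample means in bandits \cite{SRR}.
\end{rem}

\section{Estimation procedure}\label{s:3}

Let $0<\e<\bar\e$ and $x\in\cE$. Let $(f_0,f_1)$ be the minimizing pair for $J(\e,t_x)$, and let $\gamma_x$ be a subgradient of $J(\cdot,t_x)$ at $\e$. Since $J(0,t_x)=0$, we have $\gamma_x\ge J(\e,t_x)/\e>0$. Following \cite{JN}, we set
\begin{equation}\label{eq:est}
\widehat\lambda^n_\e(x)=\frac{f_0(0)+f_1(0)}2+\frac{1-J(\e,t_x)}{\gamma_xV_n(x)}\sum_{i<n}\one_{\{Z_i=x\}}\,\psi_{\e,t_x}(S_{i+1}\wedge t_x).
\end{equation}
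All our estimators are set to $0$ at unvisited points. The estimator \eqref{eq:est} uses neither $\Phi$, $Q$ nor $R$. Its accuracy can be certified from the data.

\begin{prop}\label{prop:stop}
Suppose that Assumptions \ref{hyp:R} and \ref{hyp:F} hold, and let $\eta\in(0,1/2]$. There is $\e_0>0$, depending only on $\cF$ and $\eta$, such that for all $\e\le\e_0$ and $\delta\in(0,1)$,
$$\PP\left(\exists\,n:\ \Sigma_n((1-\eta)J_\e)\le\delta\ \text{ and }\ \|\widehat\lambda^n_\e-\lambda\|>\e\right)\le2\delta.$$
\end{prop}

We now compare \eqref{eq:est} with all estimators. Fix $\cE$, an irreducible $R$ and the exit times $(t^\star(x))_{x\in\cE}$. Let $\mathfrak{P}$ be the family of all PDMPs that have these features and satisfy Assumption \ref{hyp:F}, on any state space and with any starting point in $\cE$. Define
$$\cR_n(\e)=\inf_{\widehat\lambda}\sup_{\mathfrak{P}}\PP\left(\|\widehat\lambda-\lambda\|>\e\right),\qquad n^\star(\e,\delta)=\min\{n:\cR_n(\e)\le\delta\}.$$
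The infimum runs over all estimators based on $n$ jumps, including those that know $R$. The following is our main result.

\begin{prop}\label{prop:main}
Let $\eta\in(0,1/2]$. There are $c,\e_0>0$, depending only on $\cF$ and $\eta$, with the following property. For every grid, every irreducible $R$, all exit times, all $n\ge1$ and all $\e\le\e_0$,
\begin{equation}\label{eq:main}
c\,\max_{o}\PP_o\big(\cC((1+\eta)J_\e)>n\big)\ \le\ \cR_n(\e)\ \le\ 5\,\max_{o}\PP_o\big(\cC((1-\eta)J_\e)>n\big).
\end{equation}
The upper bound is achieved by $\widehat\lambda^n_\e$. In addition, for every $o\in\cE$,
\begin{equation}\label{eq:strong}
\cR_n(\e)\ge1-\EE_o\exp\left[-c\,\Sigma_n((1+\eta)J_\e)\right].
\end{equation}
\end{prop}

We always take $\e_0$ so small that $J(\e,t)\le1/4$ for $\e\le\e_0$. The function $n\mapsto\max_o\PP_o(\cC(q)>n)$ is submultiplicative. Together with Markov's inequality, \eqref{eq:main} thus gives, for $\delta\le c/2$,
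\begin{equation}\label{eq:nstar}
\frac12\max_o\EE_o\,\cC((1+\eta)J_\e)\le n^\star(\e,\delta)\le1+\frac5\delta\max_o\EE_o\,\cC((1-\eta)J_\e).
\end{equation}

If only consistency is required, $\cF$ need not be known. For $k\ge1$, let
$$\check\lambda^n_k(x)=\frac{k}{t_xV_n(x)}\sum_{i<n}\one_{\{Z_i=x,\ S_{i+1}<t_x/k\}},\qquad
\widehat k_n=\max\left\{k:\sum_{x\in\cE}e^{-t_xV_n(x)/(8k^4)}\le k^{-2}\right\},$$
with $\max\emptyset=1$, and put $\check\lambda^n=\check\lambda^n_{\widehat k_n}$.

\begin{cor}\label{cor:cons}
Fix $\cF$, and let the grid, the irreducible kernel and the exit times depend on $n$ in an arbitrary way. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some sequence of estimators satisfies $\sup_{\mathfrak{P}}\PP(\|\widehat\lambda^n-\lambda\|>\e)\to0$ for every $\e>0$.
\item[(ii)] For every $\theta>0$, $\sum_{x\in\cE}e^{-\theta t_xV_n(x)}\to0$ in probability, uniformly in the starting point.
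\item[(iii)] The estimators $\check\lambda^n$ have the property stated in (i).
\end{enumerate}
Furthermore, consider a fixed PDMP that satisfies Assumption \ref{hyp:R}, but not necessarily Assumption \ref{hyp:F}. If $s\mapsto\lambda(\Phi(s|x))$ is right-continuous at $0$ for every $x\in\cE$, then $\|\check\lambda^n-\lambda\|\to0$ almost surely.
\end{cor}

The last assertion concerns the setting of \cite{AG}. Convergence becomes almost sure, irreducibility replaces positivity, and $t^\star$ may be infinite. Right-continuity of $\lambda$ along the flow replaces the expansion hypothesis, which is of a different form.

For reversible chains the thinned cover time can be evaluated. Let $t_{\mathrm{cov}}$ be the ordinary expected cover time of $R$ from the worst starting point, and let $\kappa(x,y)$ be the expected commute time between $x$ and $y$. The Gaussian free field is a centered Gaussian vector $(\Gamma_x)$ with $\EE(\Gamma_x-\Gamma_y)^2=\kappa(x,y)$. With independent standard Gaussian variables $\zeta_x$, independent of $\Gamma$, put
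$$m(q)=\EE\max_{x\in\cE}\left(\Gamma_x+\frac{\zeta_x}{\sqrt{\nu(x)q_x}}\right),\qquad
\varrho(q)=\max_{x,y}\kappa(x,y)+\max_x\frac1{\nu(x)q_x}.$$

\begin{prop}\label{prop:rev}
Suppose that $R$ is irreducible and reversible.
\begin{enumerate}
\item[(i)] Let $w_1\le\dots\le w_N$ be the ordered values of $\nu(x)J(\e,t_x)$. If $\e$ and $\delta$ are below thresholds depending only on $\cF$, then, with constants depending only on $\delta$,
$$n^\star(\e,\delta)\asymp t_{\mathrm{cov}}+\max_{1\le j\le N}\frac{\log(1+j)}{w_j}.$$
\item[(ii)] Along any sequence of grids, kernels, exit times and accuracies such that $\e\to0$ and $\varrho(J_\e)=o(m(J_\e)^2)$, we have, for every $\delta\in(0,1)$,
$$n^\star(\e,\delta)\sim\tfrac12\,m(J_\e)^2.$$
\end{enumerate}
\end{prop}

\begin{rem}
The lower bounds use flows for which the grid points lie on disjoint orbits. They need not hold if one knows that many points share an orbit, or that $\lambda$ is smooth across orbits. Neither piece of information is assumed here or in \cite{AG}. The sharp upper bounds require knowledge of $\cF$, and we do not address adaptation to an unknown class.
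\end{rem}

\section{Illustration}\label{s:4}

For $\beta>0$, let $[g]_\beta$ be the H\"older seminorm of order $\beta-k$ of $g^{(k)}$, where $k=\lceil\beta\rceil-1$. We take
$$\cF=\{f:\ b\le f\le M,\ [f]_\beta\le L\},\qquad 0<b<M<1/T,\quad L>0.$$
As shown in Appendix \ref{ss:ex}, when $\e\to0$,
\begin{equation}\label{eq:holder}
J(\e,T)\sim\frac{a_\beta\,\e^{2+1/\beta}}{2ML^{1/\beta}},\qquad
a_\beta=\inf\left\{\int_0^\infty g^2:\ g(0)=1,\ [g]_\beta\le1\right\}.
\end{equation}
For $\beta\le1$ the extremal function is $(1-s^\beta)_+$, and $a_\beta=2\beta^2/((\beta+1)(2\beta+1))$. In the first three examples $t^\star\ge T$ on the grid. The claims that do not follow directly from Section \ref{s:3} are also checked in Appendix \ref{ss:ex}.

\medskip\noindent\emph{Fast exploration.} Suppose that $\nu$ is uniform and that all expected hitting times are $O(N)$. Reversibility is not needed. If $N\to\infty$ and $\e\to0$, then $n^\star(\e,\delta)\sim N\log N/J(\e,T)$ for every $\delta\in(0,1)$. Thus, when $N\log N=o(n)$, the accuracy
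$$\e_n=\left(\frac{2ML^{1/\beta}}{a_\beta}\,\frac{N\log N}{n}\right)^{\beta/(2\beta+1)}$$
is exact: $\cR_n(z\e_n)$ tends to $1$ for $z<1$ and to $0$ for $z>1$. For Lipschitz densities, $\e_n=(6ML\,N\log N/n)^{1/3}$.

\medskip\noindent\emph{Local transitions.} Let $R$ be the simple random walk on a discrete torus of dimension $d$ with $N$ points. Then $t_{\mathrm{cov}}$ has order $N^2$, $N\log^2N$ or $N\log N$ for $d=1$, $d=2$ or $d\ge3$ respectively \cite{LP}. By Proposition \ref{prop:rev},
$$n^\star(\e,\delta)\asymp t_{\mathrm{cov}}+\e^{-2-1/\beta}N\log N.$$
For $d=1$, all accuracies between a small constant and $(\log N/N)^{\beta/(2\beta+1)}$ therefore require the same order $N^2$ of jumps.

\medskip\noindent\emph{A non-reversible chain.} Let the chain move one step forward on a cycle of $N$ points with probability $1/\log N$, and stay in place otherwise. For fixed $\e$, both terms in Proposition \ref{prop:rev}\,(i) are $O(N\log N)$. Yet, for small $\delta$, $n^\star(\e,\delta)$ is at least of order $N\log^2N/\log\log N$. Hence the additive formula does not extend to all chains, whereas \eqref{eq:main} does.

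\medskip\noindent\emph{Short exit times.} In the TCP example of \cite{AG}, the grid is $\{0,1/N,\dots,(N-1)/N\}$, $t^\star(x)=1-x$, and the entries of $R$ lie between $1/(2N)$ and $2/N$. For the family $\mathfrak{P}$ with these features, uniform consistency is possible if and only if $N=o(\sqrt n)$. The obstruction comes from the points next to the boundary.

\appendix
\section{Proofs}\label{s:app}

\subsection{Proof of Lemma \ref{lem:J}}

By compactness, all the densities $p_{f,t}$ take their values in some interval $[b,M]\subset(0,\infty)$, and the minimum defining $J$ is attained. The map $f\mapsto p_{f,t}$ is affine and $(u,v)\mapsto\sqrt{uv}$ is concave. Hence $H_t$ is jointly convex and $J(\cdot,t)$ is convex. Since $H_t(f,f')=\frac12\int(\sqrt{p_{f,t}}-\sqrt{p_{f',t}})^2\ud\mu_t$, we have
$$\frac1{8M}\int_0^t(f-f')^2\le H_t(f,f')\le\frac{t(1+T)}{8b}\|f-f'\|_\infty^2.$$
On the segment joining two elements of $\cF$ with extreme values at $0$, we find a pair with $f'(0)-f(0)=2\e$ and $\|f-f'\|_\infty\le M\e/\bar\e$. This gives the upper bound on $J$.

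Let $r>0$. By equicontinuity there is $h\in(0,T]$ with the following property: if $|f-f'|\ge r$ at a point of $[0,t]$, then $|f-f'|\ge r/2$ on a subinterval of length at least $h\wedge t\ge ht/T$. In that case $H_t(f,f')\ge c(r)t$, with $c(r)=r^2h/(32MT)$. Taking $r=2\e$ gives the lower bound on $J$.

Finally, if $C_0\e^2<c(r)$, every minimizing pair satisfies $|f_0-f_1|<r$ on $[0,t]$. Then $\|\psi_{\e,t}\|_\infty\le r(1\vee T)/(2b)$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:key}}

Cut the sequence $(Z_i,S_{i+1})_{i\ge0}$ just before each visit to $x$. This gives an initial piece $e_0$, possibly empty, and excursions $e_1,e_2,\dots$, each of which starts at $x$ and visits $x$ once. By irreducibility and the strong Markov property, these pieces are finite and independent, and the $e_j$, $j\ge1$, have a common law $P$. Let $v(e)\in\mathbb{N}^{\cE}$ count the visits made by a piece $e$. Let $\xi_j$ be the value of $\xi$ at the first inter-jumping time of $e_j$. Put
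$$K=\min\{k\ge0:\ v(e_0)+v(e_1)+\dots+v(e_k)\in A\}.$$
This is an almost surely finite stopping time for the filtration $\mathcal{G}_k$ generated by $e_0,\dots,e_k$. Since $A$ is increasing, $V_\sigma(x)=K$. The event to be bounded is thus contained in
$$D=\{\exists\,k\ge K:\ \xi_1+\dots+\xi_k\ge0\}.$$

\smallskip\noindent\emph{Change of measure.} Let $\rho=\EE e^{\xi_1}\le1-J$ and $\Pi_k=\rho^{-k}e^{\xi_1+\dots+\xi_k}$. This is a positive martingale, and on $D$ it reaches the level $(1-J)^{-K}$ at some time $k\ge K$. Ville's maximal inequality, applied conditionally on $\mathcal{G}_K$, gives
\begin{equation}\label{eq:tilt}
\PP(D)\le\EE\left[\Pi_K(1-J)^K\right]=\widetilde\EE\left[(1-J)^K\right].
\end{equation}
Under $\widetilde\PP$, the piece $e_0$ keeps its law and the excursions are independent with law $\widetilde P=\rho^{-1}e^{\xi_1}P$. The equality follows by summing over the values of $K$.

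\smallskip\noindent\emph{Deleting excursions.} We realize $\widetilde\PP$ by rejection sampling. Given all the pieces, keep each $e_j$, $j\ge1$, independently with probability
$$r_j=e^{\xi_j-\sup\xi}\in[e^{-a},1].$$
The kept excursions $\widetilde e_1,\widetilde e_2,\dots$ are independent with law $\widetilde P$, and are independent of $e_0$. Define $\widetilde K$ from $e_0,\widetilde e_1,\widetilde e_2,\dots$ in the same way as $K$. The right side of \eqref{eq:tilt} then equals $\EE(1-J)^{\widetilde K}$.

Let $B_k$ be the number of excursions kept among $e_1,\dots,e_k$. We claim that $\widetilde K\ge B_K$. This is clear if $\widetilde K=\infty$. If $\widetilde K=0$, then $K=0$. Otherwise, let $j$ be the rank of $\widetilde e_{\widetilde K}$ in the original sequence. Then
$$v(e_0)+\sum_{i=1}^jv(e_i)\ \ge\ v(e_0)+\sum_{i=1}^{\widetilde K}v(\widetilde e_i)\in A.$$
As $A$ is increasing, $K\le j$, and so $B_K\le B_j=\widetilde K$.

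Finally, $K$ is a function of the original pieces. Conditioning on them, we obtain
$$\EE(1-J)^{\widetilde K}\le\EE(1-J)^{B_K}=\EE\prod_{j=1}^K(1-r_jJ)\le\EE(1-e^{-a}J)^K.$$
Together with \eqref{eq:tilt}, this proves the result.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:stop}}

By Lemma \ref{lem:J}, we may choose $\e_0$ so that $\|\psi_{\e,t}\|_\infty\le\eta/2$ for all $t$ and all $\e\le\e_0$. Fix $x$ and write $t=t_x$, $J=J(\e,t)$, $\psi=\psi_{\e,t}$ and $\gamma=\gamma_x$.

We first recall the convexity argument of \cite{JN}. For all $f,f'\in\cF$,
$$H_t(f,f')\ge J\left(\frac{f'(0)-f(0)}2,t\right)\ge J+\gamma\left(\frac{f'(0)-f(0)}2-\e\right),$$
with equality at $(f_0,f_1)$. So this pair minimizes $H_t(f,f')-\frac\gamma2(f'(0)-f(0))$ over $\cF^2$. Let $f\in\cF$ agree with $f(\cdot|x)$ on $[0,t)$. The derivatives at the minimizer in the directions $(f-f_0,0)$ and $(0,f-f_1)$ are nonnegative. They exist because the densities are bounded below. As $\int e^{\psi}p_{f_0,t}\,\ud\mu_t=\int e^{-\psi}p_{f_1,t}\,\ud\mu_t=1-J$ and $f(0)=\lambda(x)$, this reads
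$$\EE_xe^{\psi(S_1\wedge t)}\le1-J+\gamma(\lambda(x)-f_0(0)),\qquad
\EE_xe^{-\psi(S_1\wedge t)}\le1-J+\gamma(f_1(0)-\lambda(x)).$$
Define
$$\xi^+(s)=\psi(s\wedge t)-\frac{\gamma(\lambda(x)-f_0(0))}{1-J},\qquad
\xi^-(s)=-\psi(s\wedge t)-\frac{\gamma(f_1(0)-\lambda(x))}{1-J}.$$
The inequality $1+u\le e^u$ gives $\EE_xe^{\xi^\pm(S_1)}\le1-J$. Both functions have oscillation at most $\eta$.

By \eqref{eq:est}, the event $\pm(\widehat\lambda^n_\e(x)-\lambda(x))>\e$ implies $\sum_{i<n}\one_{\{Z_i=x\}}\xi^\pm(S_{i+1})\ge0$. This remains true when $V_n(x)=0$. Put $q=(1-\eta)J_\e$ and note that $e^{-\eta}\ge1-\eta$. We apply Proposition \ref{prop:key} to both signs and sum over $x$. For every nonempty increasing set $A$, with entrance time $\sigma$, we get
\begin{equation}\label{eq:union}
\PP\left(\exists\,n\ge\sigma:\ \|\widehat\lambda^n_\e-\lambda\|>\e\right)\le2\,\EE\,\Sigma_\sigma(q).
\end{equation}
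It remains to take $A=\{v:\sum_x(1-q_x)^{v_x}\le\delta\}$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop:main}}

\subsubsection{Upper bound}

With $q=(1-\eta)J_\e$, apply \eqref{eq:union} to
$$A=\Big\{v:\ \sum_x(1-q_x)^{v_x}\le1\ \text{ and }\ \sum_xv_x\ge n\Big\}.$$
Then $\sigma\ge n$ and $\Sigma_\sigma(q)\le\Sigma_n(q)\wedge1$. Moreover $\sigma=n$ unless $\Sigma_n(q)>1$. Hence
$$\PP(\|\widehat\lambda^n_\e-\lambda\|>\e)\le\PP(\Sigma_n(q)>1)+2\,\EE[\Sigma_n(q)\wedge1]\le3\,\EE[\Sigma_n(q)\wedge1].$$
We conclude by \eqref{eq:CSigma}, since $3/(1-e^{-1})<5$.

\subsubsection{Lower bound}

Choose $a\in(0,1)$ with $(1+2a)(1+a)/(1-a)\le1+\eta$. Choose $\e_0<\bar\e/2$ so that $\|\psi_{\e',t}\|_\infty\le a$ and $J(\e',t)\le a$ for all $t$ and all $\e'\le2\e_0$. Let $\e\le\e_0$. A convex function is continuous in the interior of its domain, and $\cE$ is finite. So there is $\e'\in(\e,2\e)$ such that $J(\e',t_x)\le(1+a)J(\e,t_x)$ for all $x$. Let $(f^x_0,f^x_1)$ be the minimizing pair for $J(\e',t_x)$, and put $q=(1+\eta)J_\e$.

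\smallskip\noindent\emph{One point.} Fix $x$. Let $p_0,p_1$ be the two censored densities, $\psi=\psi_{\e',t_x}$, $J'=J(\e',t_x)$ and $h=J'/(1-J')$. Let $\EE^*$ refer to independent variables $U_1,U_2,\dots$ with density $\sqrt{p_0p_1}/(1-J')$. Then $\EE^*e^{\pm\psi(U_1)}=1+h$, so that
$$\EE^*\sinh\psi(U_1)=0,\qquad\EE^*[\cosh\psi(U_1)-1]=h.$$
We have $y^2\le2(\cosh y-1)$ and $|\sinh y-y|\le|y|(\cosh y-1)$. Therefore $\EE^*\psi(U_1)^2\le2h$ and $|\EE^*\psi(U_1)|\le ah$. For a sample of size $v$, Jensen's inequality gives
\begin{align*}
\int\min(p_0^{\otimes v},p_1^{\otimes v})&=(1+h)^{-v}\,\EE^*\exp\Big[-\Big|\sum_{k=1}^v\psi(U_k)\Big|\Big]\\
&\ge\exp\left[-vh-avh-\sqrt{2vh}\right]\ \ge\ e^{-1/(2a)}\,e^{-(1+2a)vh}.
\end{align*}
Our choice of $a$ ensures that $(1+2a)h\le q_x$. Under the uniform prior, every test between $p_0$ and $p_1$ based on $v$ observations thus errs with probability at least $c_1(1-q_x)^v$, where $c_1=\frac12e^{-1/(2a)}$.

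\smallskip\noindent\emph{The whole grid.} Let $E$ be the disjoint union of the segments $\{x\}\times(-1,t^\star(x))$, and identify $x$ with $(x,0)$. Let $\Phi(s|(x,u))=(x,u+s)$ and $Q(\cdot|(x,u))=R(\cdot|x)$. Grid points are almost surely never pre-jump locations, so $Q$ may be modified there if jumps from a point to itself are to be excluded. For $\omega\in\{0,1\}^{\cE}$, set
$$\lambda_\omega(x,u)=\frac{f^x_{\omega_x}(u)}{1-\int_0^uf^x_{\omega_x}}\quad\text{for }0\le u<t_x,$$
and $\lambda_\omega=1$ elsewhere. Started from any $o\in\cE$, these processes belong to $\mathfrak{P}$.

Draw $\omega$ uniformly. The chain $(Z_i)$ is independent of $\omega$. Given the chain and $\omega$, the inter-jumping times are independent. Those spent from $x$ depend on $\omega$ only through $\omega_x$, and their values censored at $t_x$ are sufficient. Given the chain, we therefore face independent two-point problems with sample sizes $V_n(x)$. The best probability of recovering all of $\omega$ is the product of the best individual probabilities.

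The two possible values of $\lambda_\omega(x)$ differ by $2\e'>2\e$. So an estimator with $\|\widehat\lambda-\lambda_\omega\|\le\e$ recovers $\omega$, and
$$1-\cR_n(\e)\le\EE_o\prod_x\left[1-c_1(1-q_x)^{V_n(x)}\right]\le\EE_o\,e^{-c_1\Sigma_n(q)}.$$
Take $c=1-e^{-c_1}\le c_1$. This proves \eqref{eq:strong}. Since $1-e^{-c_1s}\ge c\,(s\wedge1)$, the lower bound in \eqref{eq:main} follows from \eqref{eq:CSigma}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:cons}}

Clearly (iii) implies (i). Assume (i). By \eqref{eq:strong}, for each small $\e$, $\Sigma_n(\frac32J_\e)\to0$ in probability, uniformly in the starting point. As $1-u\ge e^{-2u}$ on $[0,1/2]$, Lemma \ref{lem:J} gives
$$\Sigma_n(\tfrac32J_\e)\ge\sum_xe^{-3C_0\e^2t_xV_n(x)}.$$
Since $\e$ is arbitrarily small, (ii) follows.

We turn to $\check\lambda^n$. Let $h=t_x/k$ and $\bar f_k(x)=h^{-1}\int_0^hf(s|x)\,\ud s$. Under Assumption \ref{hyp:F}, we have $\bar f_k\le M$, and $\|\bar f_k-\lambda\|\to0$ as $k\to\infty$, uniformly over all the processes considered. Under the hypothesis of the last assertion, the same holds for the given process, with a suitable $M$ and for $k$ large. Let $k$ be large, with $k\ge2\vee2M\vee T$, and put
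$$\xi^\pm(s)=k^{-2}\left[\pm\big(\one_{\{s<h\}}-h\bar f_k(x)\big)-h/k\right].$$
These functions have oscillation $k^{-2}\le\log2$. Using $e^u-1-u\le u^2$ for $|u|\le1$, we find
$$\EE_xe^{\xi^\pm(S_1)}\le\exp\left[\frac{hM}{k^4}-\frac h{k^3}\right]\le\exp\left[-\frac{t_x}{2k^4}\right]\le1-\frac{t_x}{4k^4}.$$
Let $D_k$ be the event that, for some $n$,
$$\sum_xe^{-t_xV_n(x)/(8k^4)}\le k^{-2}\qquad\text{and}\qquad\|\check\lambda^n_k-\bar f_k\|>1/k.$$
Proposition \ref{prop:key}, summed over $x$ and both signs, gives $\PP(D_k)\le2k^{-2}$. For large $k_0$, on the event $\{\widehat k_n\ge k_0\}\setminus\bigcup_{k\ge k_0}D_k$, we have
$$\|\check\lambda^n-\lambda\|\le\frac1{k_0}+\sup_{k\ge k_0}\|\bar f_k-\lambda\|.$$
Under (ii), $\widehat k_n\to\infty$ in probability, uniformly over $\mathfrak{P}$, and (iii) follows. For a fixed process, every $V_n(x)$ tends to infinity almost surely, hence so does $\widehat k_n$. The Borel--Cantelli lemma completes the proof.\hfill$\Box$

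\subsection{Proof of Proposition \ref{prop:rev}}

Consider a finite connected network with conductances $c_{uv}$, and put $c_u=\sum_vc_{uv}$. Its free field $\Gamma$, pinned by $\Gamma_o=0$, has increments whose variances are the effective resistances. Run the random walk from $o$ with standard exponential holding times. Let $L_t(u)$ be the time spent at $u$, divided by $c_u$, up to the moment when the time spent at $o$ reaches $c_ot$. We use three published results.
\begin{enumerate}
\item[(a)] The expected cover time of the discrete walk, from the worst starting point, is within universal constant factors of $(\sum_uc_u)(\EE\max_u\Gamma_u)^2$ \cite{DLP}.
\item[(b)] If $\Gamma$ is independent of the walk, then $(2L_t(u)+\Gamma_u^2)_u$ has the law of $((\Gamma_u+\sqrt{2t})^2)_u$ \cite{EKMRS}.
\item[(c)] The vector $(\sqrt{2L_t(u)})_u$ is stochastically dominated by $((\Gamma_u+\sqrt{2t})_+)_u$ \cite{Zhai}.
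\end{enumerate}

Let $q\in(0,1/2]^{\cE}$. Put on $\cE$ the conductances $\nu(x)R(\{y\}|x)$. They sum to $1$, so the effective resistances are the commute times $\kappa(x,y)$. Attach to each $x$ a leaf $x'$ by an edge of conductance $\nu(x)q_x/(1-q_x)$.

The steps of the extended walk along the original edges form a chain with kernel $R$. Each visit of this chain to $x$ includes a trip to $x'$ with probability $q_x$, independently of the rest. Thus the extended network is covered during the $\cC(q)$-th visit of the chain. The extended free field equals $\Gamma_x$ at $x$ and
$$\Gamma_{x'}=\Gamma_x+\zeta_x\sqrt{\frac{1-q_x}{\nu(x)q_x}}$$
at $x'$. All its variances are at most $\varrho(q)$. Write $m'=\EE\max_x\Gamma_{x'}$. The Sudakov--Fernique inequality and Jensen's inequality give
\begin{equation}\label{eq:SF}
\sqrt{1-\max_xq_x}\;m(q)\le m'\le m(q),\qquad\EE\max_{x\in\cE}\Gamma_x\le m'.
\end{equation}
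The first of these tools also shows that $m(\theta q)$ lies between $m(q)$ and $m(q)/\sqrt\theta$.

\subsubsection{Order of magnitude}

The extended network has total weight between $1$ and $3$. Each visit of the chain accounts for at least one step of the extended walk, and for at most three in conditional expectation. By (a), $\max_o\EE_o\cC(q)$ is therefore comparable to the square of the expected maximum of the extended field.

By Jensen's inequality, this expected maximum is at least the larger of $\EE\max_x\Gamma_x$ and $\EE\max_x\zeta_x/\sqrt{2\nu(x)q_x}$. It is at most
$$\EE\max_x\Gamma_x+\EE\max_x\frac{|\zeta_x|}{\sqrt{\nu(x)q_x}}.$$
By (a) again, $(\EE\max_x\Gamma_x)^2\asymp t_{\mathrm{cov}}$. Let $w_1\le\dots\le w_N$ be the ordered values of $\nu(x)q_x$. Both expected maxima involving $\zeta$ have order $\max_j\sqrt{\log(1+j)/w_j}$. Indeed, the upper bound is a union bound, and the lower bound is Sudakov's minoration applied to the $j$ largest variances, or to the two largest when $j=1$. Hence
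$$\max_o\EE_o\cC(q)\asymp t_{\mathrm{cov}}+\max_j\frac{\log(1+j)}{w_j}.$$
Assertion (i) follows from \eqref{eq:nstar} with $\eta=1/2$.

\subsubsection{Exact constant}

Consider a sequence with $\max_xq_x\to0$ and $\varrho=o(m^2)$, where $m=m(q)$ and $\varrho=\varrho(q)$. The starting points $o$ are arbitrary. We first show that
\begin{equation}\label{eq:conc}
2\,\cC(q)/m^2\longrightarrow1\quad\text{in probability.}
\end{equation}
By \eqref{eq:SF}, symmetry and Gaussian concentration, the minimum of the extended field, divided by $m$, tends to $-1$ in probability. Fix $\alpha\in(0,1)$.

If $\sqrt{2t}=(1-\alpha)m$, then by (c) some vertex has $L_t(u)=0$ with probability tending to $1$. So the network is not yet covered.

If $\sqrt{2t}=(1+\alpha)m$, then by (b) we have $\min_u(2L_t(u)+\Gamma_u^2)\ge\alpha^2m^2/4$ with probability tending to $1$. On the event that some vertex is unvisited, select one as a function of the walk. Since $\Gamma$ is independent of the walk, this vertex satisfies $\Gamma_u^2\ge\alpha^2m^2/4$ with conditional probability at most $4\varrho/(\alpha^2m^2)$, which tends to $0$. So the network is covered with probability tending to $1$.

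It remains to convert $t$ into a number of steps of the chain. This number is the sum of a Poisson number, with mean $t\nu(o)$, of independent copies of the return time $\tau$ to $o$. Its mean is $t$. Since $\tau^2\le2\sum_{i<\tau}(\tau-i)$, its variance is
$$t\,\nu(o)\,\EE_o\tau^2\le2t\sum_x\nu(x)\,\EE_x\tau\le2t\varrho=o(t^2).$$
This proves \eqref{eq:conc}.

Next, from any starting point, the expected time needed to mark a given $x$ is at most
\begin{equation}\label{eq:mark}
\max_y\EE_y[\text{hitting time of }x]+\frac{1-q_x}{q_x\nu(x)}+1\ \le\ \max_y\EE_y[\text{hitting time of }x]+\frac1{q_x\nu(x)}.
\end{equation}
This is at most $\varrho$. Hence $\EE[(\cC(q)-n)_+\,|\,Z_0,\dots,Z_n]\le\varrho\,\Sigma_n(q)$, and for all $B,s>0$,
$$\PP(\Sigma_n(q)\le B)\le\PP(\cC(q)\le n+s)+B\varrho/s.$$
Take $n\le(1-\alpha)m^2/2$ and $s=\alpha m^2/4$. By \eqref{eq:conc}, $\Sigma_n(q)\to\infty$ in probability.

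We apply these facts to $q=(1\pm\eta)J_\e$. By \eqref{eq:main}, $\cR_n(\e)\to0$ if $n\ge(1+\alpha)\,m((1-\eta)J_\e)^2/2$. By \eqref{eq:strong}, $\cR_n(\e)\to1$ if $n\le(1-\alpha)\,m((1+\eta)J_\e)^2/2$. Both values $m((1\pm\eta)J_\e)^2$ lie between $m(J_\e)^2/(1+\eta)$ and $m(J_\e)^2/(1-\eta)$. Letting $\alpha$ and $\eta$ tend to $0$ gives (ii).\hfill$\Box$

\subsection{Proofs for Section \ref{s:4}}\label{ss:ex}

\noindent\emph{Formula \eqref{eq:holder}.} Let $h=(\e/L)^{1/\beta}$, and let $a_\beta(A)$ be defined like $a_\beta$, with $[0,A]$ in place of $[0,\infty)$. On an interval of unit length, bounds on $[g]_\beta$ and on the $\mathbb{L}^2$ norm control the full H\"older norm. Hence admissible square integrable functions are bounded. The Arzel\`a--Ascoli theorem and Fatou's lemma also give $a_\beta(A)\to a_\beta>0$.

For $f_0,f_1\in\cF$ with $f_1(0)-f_0(0)=2\e$, the function $g=(f_1-f_0)/2$ satisfies $g(0)=\e$ and $[g]_\beta\le L$. By rescaling,
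$$H_T(f_0,f_1)\ge\frac1{2M}\int_0^Tg^2\ge\frac{\e^2h}{2M}\,a_\beta(T/h).$$
Conversely, let $g$ be admissible for $a_\beta$ and square integrable. For small $\e$, the two functions $M-\e\|g\|_\infty\mp\e g(\cdot/h)$ belong to $\cF$. The interval $[0,T)$ contributes at most $(1+o(1))\e^2h\int g^2/(2M)$ to $H_T$. The atom contributes $O(\e^2h^2(\int_0^{T/h}g)^2)$. This is $o(\e^2h)$, because $A^{-1/2}\int_0^Ag\to0$ for $g\in\mathbb{L}^2$.

\medskip\noindent\emph{Fast exploration.} Let all marking probabilities equal $q\to0$. By convexity, $\Sigma_n(q)\ge N(1-q)^{n/N}$. This tends to infinity if $n\le(1-\alpha)N\log N/q$, and \eqref{eq:strong} gives the lower bound.

By \eqref{eq:mark}, the time $\tau$ needed to mark a given point has mean at most $\bar h=(1+o(1))N/q$ from any start. The inequality $\tau^k\le k\sum_{i<\tau}(\tau-i)^{k-1}$ and the Markov property give $\EE\tau^k\le k!\,\bar h^k$. Hence $\EE e^{(1-\alpha)\tau/\bar h}\le1/\alpha$, and
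$$\PP(\cC(q)>n)\le N\alpha^{-1}e^{-(1-\alpha)n/\bar h}.$$
The upper bound follows from \eqref{eq:main}.

\medskip\noindent\emph{The non-reversible chain.} Let all marking probabilities equal a fixed $q$. During one lap, each point is visited only once and left unmarked with probability $(1-q)/\log N$, independently over points and laps. Let $k=\lfloor\frac12\log N/\log\log N\rfloor$. Since $N((1-q)/\log N)^k\to\infty$, some point is still unmarked after $k$ laps with probability tending to $1$. By the law of large numbers, these laps take $(1+o(1))kN\log N$ steps. We conclude by \eqref{eq:nstar}.

\medskip\noindent\emph{Short exit times.} We check condition (ii) of Corollary \ref{cor:cons}. The $j$-th point from the boundary has $t_x\asymp j/N$, and each step lands on it with conditional probability at least $1/(2N)$. So, for some $\theta'>0$ depending only on $\theta$ and $T$,
$$\EE\sum_xe^{-\theta t_xV_n(x)}\le\sum_{j\ge1}e^{-\theta'(n-1)j/N^2}.$$
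This tends to $0$ if $N^2=o(n)$. Conversely, the point closest to the boundary satisfies $\EE[t_xV_n(x)]\le1+2n/N^2$. If $n/N^2$ is bounded along a subsequence, condition (ii) fails.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AD} R. Aza\"{\i}s and S. Denis. Asymptotic analysis and practical evaluation of jump rate estimators in piecewise-deterministic Markov processes. arXiv:2502.14621, 2025.

\bibitem{ADG} R. Aza\"{\i}s, F. Dufour and A. G\'egout-Petit. Non-parametric estimation of the conditional distribution of the interjumping times for piecewise-deterministic Markov processes. \emph{Scand. J. Stat.}, 41, 2014.

\bibitem{AG} R. Aza\"{\i}s and A. Genadot. A new characterization of the jump rate for piecewise-deterministic Markov processes with discrete transitions. arXiv:1606.06130, 2016.

\bibitem{AM} R. Aza\"{\i}s and A. Muller-Gueudin. Optimal choice among a class of nonparametric estimators of the jump rate for piecewise-deterministic Markov processes. \emph{Electron. J. Stat.}, 10:3648--3692, 2016.

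\bibitem{CDL} S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem{Davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.

\bibitem{DLP} J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.}, 175:1409--1471, 2012.

\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.

\bibitem{EKMRS} N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen and Z. Shi. A Ray--Knight theorem for symmetric Markov processes. \emph{Ann. Probab.}, 28:1781--1796, 2000.

\bibitem{JN} A. B. Juditsky and A. S. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37:2278--2300, 2009.

\bibitem{Kor} A. P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Teor. Veroyatnost. i Primenen.}, 38:875--882, 1993.

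\bibitem{KN} A. Korostelev and M. Nussbaum. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli}, 5:1099--1118, 1999.

\bibitem{Krell} N. Krell. Statistical estimation of jump rates for a specific class of piecewise deterministic Markov processes. arXiv:1406.2845, 2014.

\bibitem{KS} N. Krell and E. Schmisser. Nonparametric estimation of jump rates for a specific class of piecewise deterministic Markov processes. \emph{Bernoulli}, 27, 2021.

\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{Zhai} A. Zhai. Exponential concentration of cover times. \emph{Electron. J. Probab.}, 23, 2018.

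\end{thebibliography}

\end{document}
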